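# A Simple Analysis of Asynchronous Gossip in Smartphone Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short analysis of random diffusion gossip, an algorithm of Newport, Weaver, and Zheng for smartphone peer-to-peer networks. Their main theorem concerns a connected asynchronous network with $n$ nodes, maximum degree $\Delta$, vertex expansion $\alpha$, and delay bound $\delta_{max}$. It states that $k$ tokens reach all nodes in $O((k/\alpha)\log n\log^2\Delta\cdot\delta_{max})$ time, with high probability. We replace their matching analysis with one estimate about a single node and one deterministic counting argument. The proof is self-contained and saves a logarithmic factor: it gives $O((k/\alpha)\log n\log\Delta)$ synchronous rounds, and $O((k/\alpha)\log n\log\Delta\cdot\delta_{max})$ time against an adaptive scheduler. Like the original analysis, it assumes that hashes do not collide and that a node accepting a connection gains a token whenever the proposer holds one that it lacks.

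## I. Introduction

This paper revisits the time needed to spread information over the direct radio links offered by smartphones. Newport, Weaver, and Zheng [7] gave a very simple algorithm for this task, with a considerably more involved analysis. We show that the same algorithm has an elementary analysis, first with synchronous rounds and then without them.

We recall the two models and what is known about them, and then outline the new argument.

**The Mobile Telephone Model (MTM).** In the MTM of Ghaffari and Newport [2], each device sends a short advertisement to all of its neighbors in every round, and may then propose a connection to one of them. A device accepts only one proposal per round. This limit separates the MTM from the classical telephone model, and it is the main obstacle in the analysis, since many proposals may be wasted on the same target.

**The Asynchronous Mobile Telephone Model (aMTM).** The aMTM of Newport and Weaver [6] has no rounds. An adversary schedules advertisements and connections, subject to a delay bound $\delta_{max}$ that the devices do not know. A device may therefore act on outdated advertisements from an adversarially chosen subset of its neighbors. We use both models in the form given in [7].

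**Existing Results.** All randomized bounds here hold with high probability. In the classical model, PUSH-PULL spreads one rumor in $O((1/\alpha)\log n\log\Delta)$ rounds [3]. In the MTM, one rumor can be spread in $O((1/\alpha)\log^4 n)$ rounds [2]. For $k$ rumors and advertisements of logarithmic size, Newport [5] obtained $O((k/\alpha)\log^5 n)$ rounds. Newport and Weaver [6] reduced this to $O((k/\alpha)\log^4 n)$, and showed that $O(nk\,\delta_{max})$ time suffices in the aMTM.

Newport, Weaver, and Zheng [7] introduced random diffusion gossip. They gave bounds of $O((k/\alpha)\log n\log^2\Delta)$ rounds and $O((k/\alpha)\log n\log^2\Delta\cdot\delta_{max})$ time, together with a worst-case lower bound of $\Omega(k/\alpha)$ rounds. We know of no other analysis of this algorithm.

Their proof starts from a large matching across a cut. Its central lemma prunes high-degree nodes, separates good nodes from bad ones, and groups the bad nodes by degree. The lemma is iterated $O(\log\Delta)$ times under four invariants, and the outcome feeds separate growth and shrinking arguments.

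**New Result #1: A Simpler Analysis of Synchronous Gossip.** Under the hashing and token-transfer conventions of [7], stated in Section III-C, we prove a bound of $O((k/\alpha)\log n\log\Delta)$ rounds. Call the nodes with the fewest tokens *poor*, and call their other neighbors the *frontier*. A frontier node *scores* in a round if it is the first to select some poor node, or if at least half of its poor neighbors gain a token. The proof has two steps:

1. Each frontier node scores with constant probability in each round.
2. Until the minimum token count rises, the fractions of the frontier that score add up to $O((1/\alpha)\log n\log\Delta)$. This holds in every execution, by a harmonic sum.

The idea behind the first step is due to Bar-Yehuda, Censor-Hillel, Ghaffari, and Schwartzman [1, Appendix B.4]. They analyze a synchronous matching algorithm by showing that either a node's degree drops by a given factor or its proposal has a good chance to succeed. Measuring progress by the minimum token count comes from [7], and counting a set together with its boundary appears in [3], [4]. Our contribution is the second step, which removes the matchings, the induction, and the separate treatment of growth and shrinking.

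**New Result #2: A Simpler Analysis of Asynchronous Gossip.** Under the same conventions, we prove a bound of $O((k/\alpha)\log n\log\Delta\cdot\delta_{max})$ time, which implies the main theorem of [7] (Theorem IV.1 there). Following [7], we cut time into intervals of length $O(\delta_{max})$. The second step above carries over unchanged, and we prove the first directly against an adaptive scheduler. Within an interval, different nodes are combined only through linearity of expectation, so any correlation the scheduler creates between them is harmless.

## II. Preliminaries

We need one fact about expansion and one tail bound. Throughout, $\log$ has base $2$.

**Graphs and Vertex Expansion.** The network is a connected undirected graph $G=(V,E)$ with $n\ge 3$ nodes and maximum degree $\Delta$. We write $N(u)$ for the neighbors of $u$, and $\partial S$ for the nodes outside $S$ that have a neighbor in $S$. The vertex expansion of $G$ is
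$$\alpha=\min_{1\le |S|\le\lceil n/2\rceil}\frac{|\partial S|}{|S|}\in(0,1].$$
The next observation is standard. A similar step occurs in [2, Lemma 5.4].

**Lemma II.1.** *Let $P\subseteq V$, $R=V\setminus P$, $B=\partial P$, and $Q=P\cup B$. Then $\min(|R|,|Q|)\le(2/\alpha)|B|$.*

*Proof.* The sets $P$ and $R\setminus B$ are disjoint, and the boundary of each lies in $B$. The smaller one has at most $n/2$ nodes, and hence at most $|B|/\alpha$ nodes. Adding $B$ to it gives $Q$ or $R$, and $1/\alpha+1\le 2/\alpha$. ∎

**Useful Probability Results.** The following is the usual exponential moment bound. Appendix A contains its proof.

**Lemma II.2.** *Let $Y_1,Y_2,\ldots\in[0,1]$ be random variables with $\mathbf E[Y_r\mid Y_1,\ldots,Y_{r-1}]\ge 1/3$ for all $r$. For every integer $w\ge1$,*
$$\Pr[Y_1+\cdots+Y_{8w}\le w]\le 2^{-w}.$$

## III. Synchronous Gossip

We begin with the MTM. The counting argument developed here is reused in Section IV.

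### A. The Mobile Telephone Model

In each round, every node first sends an advertisement of $O(\log n)$ bits to its neighbors. Having read their advertisements, it may send a proposal to one neighbor. A node that receives proposals accepts exactly one, chosen arbitrarily, whether or not it also sent one. An accepted proposal opens a connection that closes by the end of the round.

### B. The Gossip Problem

Initially, each of $k\ge1$ tokens is held by at least one node, and the placement is otherwise arbitrary. A connection carries $O(1)$ tokens, and nodes never lose tokens. Gossip is solved when every node holds all $k$.

### C. The Random Diffusion Gossip Algorithm

The algorithm of [7] uses a shared hash function $H$.

> **Algorithm 1.** One round of random diffusion gossip, for node $u$ with token set $T$.
>
> 1. Advertise $\langle H(T),|T|,u\rangle$, and let $A$ be the set of advertisements received.
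> 2. SELECT($A$): Discard the advertisements with hash $H(T)$. Among the rest, keep those showing the smallest size, and call their senders the *candidates*. If there are any candidates, *select* one uniformly at random.
> 3. Propose to the selected node. If it accepts, transfer tokens from the set difference.

We adopt two conventions on which the analysis in [7] also relies. The first is that distinct token sets have distinct hashes, and that a hash and a size fit in an advertisement. The second is the following.

**Transfer rule.** If $v$ accepts a proposal from a node holding a token that $v$ lacks, then $v$ gains a token by the time the connection closes.

Tokens may also move in the other direction. The pseudocode of [7] leaves the direction implicit, but its proofs use this rule (see the proof of its Lemma III.2) and its implementation follows it. Appendix C shows that the direction cannot be left to an adversary.

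### D. Analysis

**Theorem III.1.** *In the MTM, under the conventions of Section III-C, random diffusion gossip solves gossip in $O((k/\alpha)\log n\log\Delta)$ rounds with probability at least $1-n^{-8k}$.*

Let $i_r$ be the smallest number of tokens held by any node at the start of round $r$. Define:

- $P_r$, the *poor* nodes, which start round $r$ with exactly $i_r$ tokens;
- $R_r=V\setminus P_r$, the *rich* nodes;
- $B_r=\partial P_r$, the *frontier*;
- $Q_r=P_r\cup B_r$, the poor nodes together with their neighbors.

Since $G$ is connected, $B_r$ is empty exactly when $R_r$ is. A poor node *advances* in round $r$ if it gains a token during that round. A *stage* is a maximal sequence of rounds with the same value $i_r<k$. There are at most $k$ stages, and they contain every round that starts with gossip unsolved.

We first check that selections lead to progress.

**Lemma III.2.** *In every round $r$:*

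*(a) every poor node that is selected advances;*

*(b) if $i_r<k$ and $R_r=\emptyset$, then some node advances.*

*Proof.* (a) A selected poor node $v$ accepts a proposal from some node $w$. The set of $w$ differs from that of $v$ and is at least as large, so it contains a token that $v$ lacks. The transfer rule applies.

(b) Since $i_r<k$ and every token is held somewhere, the token sets are not all equal. By connectivity, two neighbors have different sets, so some node makes a selection. Its target is poor and advances by (a). ∎

For the next definition, regard the selections of a round as being made one at a time, in a fixed order of the nodes.

**Definition III.3.** In round $r$, a node $u\in B_r$

- *claims* $v\in P_r$ if the first selection of $v$ in the round is made by $u$;
- *halves* if at least half of the nodes in $N(u)\cap P_r$ advance;
- *scores* if it halves or claims some node.

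Let $Y_r$ be the fraction of $B_r$ that scores, with $Y_r=1$ if $B_r=\emptyset$.

A claim does not require that $u$'s own proposal be accepted.

**Lemma III.4.** *Given any history before round $r$, each $u\in B_r$ scores with probability at least $1/2$.*

*Proof.* Node $u$ selects uniformly from $D=N(u)\cap P_r$. Condition on the selections that precede $u$'s. If they cover at least half of $D$, then $u$ halves by Lemma III.2(a). Otherwise $u$ makes a claim with probability greater than $1/2$. ∎

We now bound how much scoring a stage can contain. Set
$$L=\log\Delta+3,\qquad W=1+\Big\lceil\frac{4L}{\alpha}\big(1+\ln(Ln)\big)\Big\rceil .$$
Then $W=O((1/\alpha)\log n\log\Delta)$ and $W\ge 12\ln n\ge 8\log n$.

**Lemma III.5.** *In every execution, the sum of $Y_r$ over the rounds of any one stage is at most $W$.*

*Proof.* During a stage $P_r$ can only shrink, so $R_r$ can only grow and $Q_r$ can only shrink. By Lemma III.2(b), only the first round of the stage can have an empty frontier. Such a round contributes $1$, and we set it aside.

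Record a *point* for each pair $(u,r)$ such that $u$ scores in round $r$ of the stage. Charge the point to $u$ if $u$ halves, and otherwise to a node that $u$ claims. A node is claimed at most once in the stage, because it then advances. A node halves at most $\log\Delta+1$ times, because its number of poor neighbors never increases and lies between $1$ and $\Delta$ while it is in the frontier. Each node is therefore charged at most $L-1$ times, and the total number $m$ of points is at most $Ln$.

Number the points $1,\ldots,m$ in order of their rounds, and suppose that point $j$ belongs to round $r$.

- Every point of an earlier round is charged to a node that was already rich or has advanced, and so to a node of $R_r$. Round $r$ itself has at most $|B_r|\le|R_r|$ points. Hence $j\le L|R_r|$.
- Every point of a round $r'\ge r$ is charged to a node of $Q_{r'}\subseteq Q_r$. Hence $m+1-j\le L|Q_r|$.

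By Lemma II.1, the contribution of point $j$ to $\sum_r Y_r$ is
$$\frac1{|B_r|}\le\frac{2}{\alpha\min(|R_r|,|Q_r|)}\le\frac{2L}{\alpha}\Big(\frac1j+\frac1{m+1-j}\Big).$$
Summing over $j$ gives at most $(4L/\alpha)(1+\ln(Ln))\le W-1$. ∎

*Proof (of Theorem III.1).* By Lemma III.4 and linearity of expectation, each $Y_r$ has conditional expectation at least $1/3$ given the past. If gossip is unsolved after $8kW$ rounds, these rounds lie in at most $k$ stages, and Lemma III.5 gives $Y_1+\cdots+Y_{8kW}\le kW$. By Lemma II.2, this has probability at most $2^{-kW}\le n^{-8k}$. ∎

## IV. Asynchronous Gossip

We now turn to the main theorem. Only Lemmas III.2 and III.4 need to be replaced.

### A. The Asynchronous Mobile Telephone Model

From time $0$, each node repeats the following loop. It posts an advertisement, collects the advertisements that have arrived since its previous collection, and passes them to SELECT. If a neighbor is selected, the node proposes to it and waits for the answer. If the proposal is accepted, the node communicates and closes the connection before starting its next iteration.

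The model provides the following guarantees [7, Section IV-A].

*Advertisements.* Once a node has begun advertising, each neighbor hears from it at least once every $\delta_{update}$ time. A replaced advertisement stops being delivered. We need only that this happens within $\delta_{update}$ time of its replacement.

*Connection attempts.* A proposal is delivered and answered within $\delta_{conn}$ time. It is rejected only if its target has an open incoming connection.

*Communication.* Connections carry at least $R_b$ bits per unit time.

As in [7], let $\delta_{max}=\delta_{conn}+\delta_{update}+b_{max}/R_b$, where $b_{max}$ is the largest token size, so that a loop iteration takes $O(\delta_{max})$ time. These bounds are fixed for the execution and unknown to the nodes.

Within these bounds, an adversary controls all timing. It may use the entire past, including earlier random choices, but it cannot see future ones. As usual, a finite time span contains finitely many events, and simultaneous events are taken in some order.

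### B. The Asynchronous Random Diffusion Algorithm

The asynchronous algorithm runs this loop with the advertisement, the SELECT procedure, and the token transfer of Algorithm 1. The input to SELECT may now omit neighbors and may contain outdated advertisements.

### C. Analysis

**Theorem IV.1.** *In the aMTM, under the conventions of Section III-C and for every scheduler as above, asynchronous random diffusion gossip solves gossip in $O((k/\alpha)\log n\log\Delta\cdot\delta_{max})$ time with probability at least $1-n^{-8k}$.*

We use the model only through the following lemma, which is proved in Appendix B by adding up delays.

**Lemma IV.2.** *There is a $\tau=O(\delta_{max})$ such that:*

*(A1) every advertisement passed to SELECT describes its sender's token set at a moment less than $\tau$ earlier;*

*(A2) for every node $u$ and neighbor $v$, every time span of length $\tau$ contains a call to SELECT by $u$ whose input includes an advertisement from $v$;*

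*(A3) if $v$ is selected at time $s$, then some node selects $v$ no earlier than $s-\tau$, is accepted, and closes that connection by time $s+\tau$.*

Cut time into consecutive *intervals* of length $4\tau$. If interval $r$ is $[t,t+4\tau]$, its *window* is $[t+2\tau,t+3\tau]$. We keep all the definitions of Section III-D, with intervals in place of rounds, and make one change: $u\in B_r$ claims $v\in P_r$ if the first selection of $v$ *in the window* is made by $u$. The time before the window lets outdated information expire, and the time after it lets connections finish.

**Lemma IV.3.** *In every interval $r$:*

*(a) every poor node that is selected in the window advances;*

*(b) if $i_r<k$ and $R_r=\emptyset$, then some node advances.*

*Proof.* Let the interval be $[t,t+4\tau]$.

(a) Suppose that a poor node $v$ is selected in the window but keeps the same set $T_v$ throughout the interval. By (A3), some node $w$ selects $v$ no earlier than $t+\tau$ and completes a connection with it by $t+4\tau$. By (A1), the advertisement on which $w$ acted describes $T_v$. At that selection, $w$'s set therefore differs from $T_v$ and has at least $i_r=|T_v|$ tokens, so it contains a token outside $T_v$. By the transfer rule $v$ gains a token, a contradiction.

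(b) Suppose that no node advances. Since all nodes are poor, no token set changes during the interval. As $i_r<k$, some neighbors $u$ and $v$ have different sets. By (A2) and (A1), $u$ calls SELECT in the window with an advertisement whose hash differs from its own. It therefore selects some node, which advances by (a), a contradiction. ∎

A frontier node may call SELECT many times in a window, each time seeing only a few of its neighbors. We handle this by summing its chances over all of these calls.

**Lemma IV.4.** *Given any history before interval $r$, each $u\in B_r$ scores with probability at least $1/3$.*

*Proof.* Condition on this history, and let $D=N(u)\cap P_r$. Let $p_j$ be the probability that $u$'s $j$th call to SELECT in the window makes its first claim of the interval, given everything that precedes the random choice in that call. Set $p_j=0$ if there is no $j$th call. At most one call makes the first claim, so
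$$\Pr[u\text{ makes a claim}]=\mathbf E\Big[\sum_j p_j\Big].$$

Consider an execution in which $u$ does not score. Then $u$ makes no claim, and more than $|D|/2$ nodes of $D$ do not advance. Fix such a node $v$. By (A2), some call by $u$ in the window, say the $j$th, has an advertisement from $v$ in its input.

By (A1), every advertisement in this input describes a moment in the current interval. Hence all of them show size at least $i_r$, only nodes of $D$ can show size $i_r$, and $v$ does show size $i_r$. Since $u$ is rich, $v$'s hash differs from $u$'s. The candidate set thus contains $v$ and is contained in $D$, so the call had probability at least $1/|D|$ of selecting $v$.

By Lemma IV.3(a), $v$ has not been selected earlier in the window. Selecting it would therefore have been $u$'s first claim, and $v$ contributes at least $1/|D|$ to $p_j$. Distinct nodes are distinct outcomes of a call, so these contributions add. It follows that $\sum_j p_j\ge 1/2$ in every execution in which $u$ does not score. Consequently,
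$$\Pr[u\text{ scores}]\ \ge\ \mathbf E\Big[\sum_j p_j\Big]\ \ge\ \tfrac12\big(1-\Pr[u\text{ scores}]\big),$$
which gives $\Pr[u\text{ scores}]\ge1/3$. ∎

*Proof (of Theorem IV.1).* The proof of Lemma III.5 used three facts about the execution: tokens are never lost, claimed nodes advance, and some node advances when $i_r<k$ and $R_r=\emptyset$. By Lemma IV.3, it applies unchanged to intervals. So if gossip is unsolved after $8kW$ intervals, then $Y_1+\cdots+Y_{8kW}\le kW$.

By Lemma IV.4 and linearity of expectation, each $Y_r$ has conditional expectation at least $1/3$ given the past. Lemma II.2 bounds the probability of this event by $2^{-kW}\le n^{-8k}$. Finally, $8kW$ intervals last
$$32kW\tau=O\big((k/\alpha)\log n\log\Delta\cdot\delta_{max}\big)$$
time. ∎

## Appendix

### A. Omitted Proof from Section II

*Proof of Lemma II.2.* By convexity, $2^{-y}\le 1-y/2$ on $[0,1]$, so $\mathbf E[2^{-Y_r}\mid Y_1,\ldots,Y_{r-1}]\le 5/6$. For $S=Y_1+\cdots+Y_{8w}$, successive conditioning gives $\mathbf E[2^{-S}]\le(5/6)^{8w}\le4^{-w}$. By Markov's inequality, $\Pr[S\le w]\le 2^w\cdot4^{-w}=2^{-w}$. ∎

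### B. Omitted Proof from Section IV

*Proof of Lemma IV.2.* Let $\delta=O(\delta_{max})$ bound both $\delta_{update}$ and the duration of a loop iteration, and set $\tau=6\delta$. An advertisement that arrives at a node is passed to SELECT in the current iteration or the next, and so within $2\delta$.

(A1) An advertisement is replaced within $2\delta$ of being computed, arrives at most $\delta$ after that, and reaches SELECT within a further $2\delta$. The total is $5\delta<\tau$.

(A2) Node $v$ begins advertising by time $\delta$. From any moment, an advertisement of $v$ therefore arrives at $u$ within $2\delta$, and reaches SELECT within a further $2\delta$.

(A3) The proposal reaches $v$ at some time in $[s,s+\delta]$. Either it opens a connection, or an incoming connection at $v$ is already open. The initiator of that connection selects $v$ and closes the connection in a single iteration. This iteration contains the moment at which the proposal reaches $v$, so it lies within $[s-\delta,s+2\delta]$. ∎

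### C. The Direction of Token Transfers

This example is not used in the proofs. Suppose that each connection moved a single token, in a direction chosen by an adversary. Run Algorithm 1 on a clique in which one node $v$ holds $\{a\}$ and every other node holds $\{b,c\}$. While $v$ has one token, all other nodes select $v$. As long as at least two nodes lack $a$, node $v$ selects one of them, and the adversary can make $v$ accept another and send $a$ over both connections. Only two nodes learn $a$ per round, so gossip takes $\Omega(n)$ rounds even though $k=3$ and $\alpha=\Theta(1)$. Some rule on the direction of transfers is therefore needed, both here and in [7].
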